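# Online Predicate Evaluation by Offline Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conjunctive query with k expensive predicates defines a hypergraph whose hyperedges have at most k vertices. Each vertex has a hidden truth value, which can be bought at a known cost, and we must find the hyperedges whose vertices are all true. For the "sum" problem, where total cost is minimized, Feder, Motwani, O'Callaghan, Panigrahy and Thomas showed that the best deterministic ratio is k and that no randomized ratio is below (k+1)/2. They reached the latter value only in special cases.

We reduce the online problem to the offline rounding of fractional vertex covers. For every k and arbitrary costs, this gives a polynomial-time algorithm with the optimal ratio (k+1)/2 on all chain joins and all balanced hypergraphs, and hence ratio 1.5 on all bipartite graphs. It gives ratio $k/2+O(\sqrt{k\ell})$ in polynomial time on tree-shaped joins with ℓ leaves. With no bound on running time, it gives ratio $k/2+O(\sqrt{kd})$ on every hypergraph of hereditary discrepancy d, which is asymptotically optimal whenever d = o(k). For the non-preemptive "max" problem we show that (k+1)/2 is unattainable: even on chain joins the ratio is at least k/2 + 3/4. The optimal ratio for arbitrary hypergraphs remains open.

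Classification: Online Algorithms, Query Optimization

## 1 Introduction

When a query calls image classifiers or remote services, these calls can cost far more than the join itself. Their outcomes are shared, since one failed test discards every candidate answer that uses the tested tuple. A query engine must therefore choose its tests with the whole join in view, before it knows which of them will fail.

Feder *et al.* [9] studied this problem competitively. They gave an optimal deterministic algorithm, with ratio k, and proved a lower bound of (k+1)/2 for randomized algorithms. They matched that bound on complete k-partite hypergraphs and, for k = 2, on unit-cost forests and on graphs with a perfect flow. They asked how much randomization helps in general.

Carmo *et al.* [4] obtained ratio $1+\sqrt2/2\approx1.707$ on all bipartite graphs. For k ≥ 3 we know of no published ratio below k for this problem outside the special cases in [9]. In the related model of Charikar *et al.* [6], only the value of a Boolean function is wanted, and the ratio depends on the sizes of both minterms and maxterms. There, Cicalese and Laber [7] determined the worst-case deterministic ratio of monotone functions, and Laber [12] showed that randomization helps for AND/OR trees.

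We show that the optimal randomized ratio follows from a purely offline property. If fractional vertex covers can be rounded without loss in every state of the querying process, then ratio (k+1)/2 is attainable. A small loss in the rounding causes only a small loss in the ratio.

### 1.1 Problem Statement

An instance is a hypergraph G = (V, E) with a cost $w_v\ge0$ for each vertex. The *rank* of G, which is the size of its largest hyperedge, is at most k. Each vertex is true or false, and a query to v reveals which at cost $w_v$. For a vector x and a set A we write $x(A)=\sum_{v\in A}x_v$.

A set S ⊆ V is a *certificate* if every hyperedge either contains a false vertex of S or is contained in S. An algorithm must continue until the vertices it has queried form a certificate. In the *sum* problem it pays their total cost. A randomized algorithm has *ratio* ρ if, for every assignment of truth values, its expected cost is at most ρ times the cost of the cheapest certificate.

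In the *max* problem G is k-partite, meaning that V is split into parts $V_1,\dots,V_k$ and each hyperedge has at most one vertex in each part. Processor i queries the vertices of $V_i$ one at a time. A query to v takes time $w_v$ and cannot be interrupted. The algorithm pays the elapsed time, which is compared with the minimum of $\max_i w(S\cap V_i)$ over certificates S.

### 1.2 Summary of Results

Section 3 contains the main theorem, which converts rounding procedures into online algorithms. The three sections after it apply the theorem to the sum problem, always with arbitrary costs.

In Section 4 we obtain ratio g(k+1)/(g+1) if every hypergraph that can remain during the querying process has integrality gap at most g. On balanced hypergraphs this is the optimal ratio (k+1)/2, attained in polynomial time. The case k = 2 closes the gap between 1.5 and 1.707 for bipartite graphs.

In Section 5 we obtain ratio $k/2+2\sqrt{kd}+3d/2$ for hereditary discrepancy d, with no bound on running time. Every hypergraph of rank k has d ≤ k. So a family of hypergraphs can require ratio (1/2+ε)k only if its hereditary discrepancy is within a constant factor of the largest possible.

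In Section 6 we treat joins. We obtain ratio (k+1)/2 on chain joins and $k/2+O(\sqrt{k\ell})$ on tree-shaped joins with ℓ leaves. The running time is polynomial in the size of the tables, even when the join is exponentially larger.

In Section 7 we raise the randomized lower bound for the max problem from (k+1)/2 [9, 13] to k/2 + 3/4. The instances are chain joins, so the two objectives have different optimal ratios on that class.

We do not determine the ratio for all k-partite hypergraphs. Section 8 states what remains.

## 2 Preliminaries

Suppose that the set Q has been queried. A hyperedge e is *open* if it is not contained in Q and has no false vertex in Q. The *residual hypergraph* has vertex set V∖Q, and its hyperedges are the sets e∖Q for open e. The process ends when no hyperedge is open. The *residuals* of G are the hypergraphs obtained in this way from some Q and some answers.

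A *j-cover* is a set with at least j vertices in each hyperedge, and a *cover* is a 1-cover. A *fractional cover* is a vector p ≥ 0 with p(e) ≥ 1 for each hyperedge e.

**Lemma 1** *If S is a certificate, then S∖Q is a cover of the residual hypergraph. If the residual hypergraph has rank at most r, and a j-cover of it is queried with j ≤ r, then the new residual has rank at most r − j.*

PROOF: Let e be open. If S contains a false vertex of e, that vertex is outside Q. Otherwise S contains all of e, and e∖Q is nonempty. For the second claim, each hyperedge that stays open has lost at least j unqueried vertices. ■

Querying a cheapest cover of the residual k times therefore gives ratio k. This is the classical argument that bounds decision tree depth by a product of certificate sizes [3]. We improve on it by choosing covers that are likely to overlap S, so that less of S is left to be paid for in later rounds.

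The lower bound of [9] applies to individual hypergraphs, as follows.

**Theorem 1** *If G has a hyperedge of size k that contains no other hyperedge, then for some costs no randomized algorithm for the sum problem on G has ratio below (k+1)/2.*

PROOF: Give cost 1 to the vertices of this hyperedge, and make a uniformly random one of them false and the rest true. Make all other vertices false, with cost 0. There is a certificate of cost 1. Any algorithm must query the false vertex of the hyperedge, at expected cost at least (k+1)/2. ■

The offline property that we need is the following. We call G **(h, j)-roundable** if, for every residual R and every vector z ∈ [0,1]^{V(R)} with z(e) ≥ h on all hyperedges of R, there is a random j-cover C of R such that $\Pr[v\in C]=z_v$ for all v. The rounding is *efficient* if C can be sampled in polynomial time.

## 3 Randomized Algorithm for the Sum Problem

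Each step of the algorithm solves a linear program. Let R be a residual of rank at most r with at least one hyperedge. Let h > 0 and 0 ≤ σ < ρ. Here ρ is the ratio that we are aiming for, and σ is the ratio that will be available after the rank has been reduced.

The program has nonnegative variables a, $s_v$ and $z_v$, where v ranges over the vertices of R. The step will query v alone with probability $s_v$, and will round the vector z/a with probability a. The constraints are

$$a+\sum_v s_v=1,\qquad z_v\le a\ \text{ for all } v,\qquad z(e)\ge ha\ \text{ for all hyperedges } e \text{ of } R,\tag{1}$$

and, for every fractional cover p of R,

$$\sum_v w_v(s_v+z_v)\ \le\ \sum_v c_vp_v,\qquad\text{where } c_v=w_v\big(\rho s_v+\sigma z_v+(\rho-\sigma)a\big).\tag{2}$$

By linear programming duality, (2) holds for all p exactly when there are values $y_e\ge0$ with

$$\sum_{e\ni v}y_e\le c_v\ \text{ for all } v,\qquad \sum_e y_e\ge\sum_v w_v(s_v+z_v).$$

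The program can thus be written in size polynomial in the size of R.

**Lemma 2** *If ρ ≥ r or (ρ − σ)r ≥ h(r − σ), then (1) and (2) have a common solution. If in addition h = 1, there is a solution with a = 1.*

PROOF: Since c ≥ 0, it suffices to satisfy (2) for fractional covers with entries in [0,1]. These form a compact convex set, and so do the solutions of (1). The difference between the two sides of (2) is affine in (a, s, z) and affine in p. By the minimax theorem, it is enough to show that for each fixed p some solution of (1) satisfies (2).

If $p_v\ge1/\rho$ for some v, set $s_v=1$ and all other variables to 0. Then (2) reads $w_v\le\rho w_vp_v$, which holds.

Otherwise set a = 1, s = 0 and $z_v=f(p_v)$, where

$$f(t)=\frac{(\rho-\sigma)t}{1-\sigma t}\qquad(0\le t\le1/\rho).$$

The function f is increasing and convex, with f(0) = 0 and f(1/ρ) = 1. Hence $0\le z_v\le1$. Also $z_v=(\sigma z_v+\rho-\sigma)p_v$, so (2) holds with equality.

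It remains to check that z(e) ≥ h. We have 1 ≤ p(e) < r/ρ, so ρ < r and the second alternative of the hypothesis holds. Pad the values of p on e with zeros until there are r of them. Jensen's inequality gives

$$z(e)\ \ge\ r f\!\left(\frac{p(e)}r\right)\ \ge\ r f\!\left(\frac1r\right)=\frac{(\rho-\sigma)r}{r-\sigma}\ \ge\ h.$$

For h = 1, apply the minimax theorem to the solutions of (1) that have a = 1. Given p, set $z_v=1$ if $p_v\ge1/\rho$, and $z_v=f(p_v)$ otherwise. Then (2) holds term by term. A hyperedge with a vertex of the first kind has z(e) ≥ 1, and the calculation above applies to every other hyperedge. ■

**Theorem 2** *Let G have rank at most k. Let $0=r_0<r_1<\dots<r_m$ be integers with $r_m\ge k$. Let $0\le\rho_0<\dots<\rho_m$ and $h_1,\dots,h_m>0$ be rational. Suppose that for each i ≥ 1 the hypergraph G is $(h_i,\,r_i-r_{i-1})$-roundable, and that*

$$\rho_i\ge r_i\qquad\text{or}\qquad(\rho_i-\rho_{i-1})\,r_i\ \ge\ h_i\,(r_i-\rho_{i-1}).\tag{3}$$

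*Then for arbitrary costs the sum problem on G has a randomized online algorithm with ratio $\rho_m$. It runs in polynomial time if the roundings are efficient. If every $h_i$ equals 1, it makes its queries in at most m batches.*

PROOF: The algorithm keeps an index i, initially m, such that the residual R has rank at most $r_i$. While R has a hyperedge, it solves (1) and (2) with $r=r_i$, $h=h_i$, $\rho=\rho_i$ and $\sigma=\rho_{i-1}$. Lemma 2 guarantees a solution. The algorithm then makes one of the following moves.

- With probability $s_v$, it queries v and leaves i unchanged.
- With probability a, it rounds z/a to a random $(r_i-r_{i-1})$-cover of R, queries that set, and decreases i by one.

The rounding applies because of (1), and Lemma 1 preserves the bound on the rank. Each step queries a new vertex or decreases i, and no hyperedge is open when i = 0. So the algorithm stops with a certificate within |V| + m steps. If every $h_i$ is 1, we take a = 1 throughout and stop within m steps.

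Fix the truth values and a cheapest certificate S. With Q denoting the set queried so far, define

$$\Phi=w(Q)+\rho_i\,w(S\setminus Q).$$

Condition on the history before a step, and let p be the indicator vector of S∖Q. It is a fractional cover of R by Lemma 1. Querying v alone changes Φ by $w_v(1-\rho p_v)$. Querying a set C and decreasing i changes Φ by

$$\sum_{v\in C}w_v(1-\sigma p_v)-(\rho-\sigma)\sum_v w_vp_v.$$

The expected change of Φ in the step is therefore

$$\sum_v w_vs_v(1-\rho p_v)+\sum_v w_vz_v(1-\sigma p_v)-a(\rho-\sigma)\sum_v w_vp_v,$$

which is at most 0 by (2). Initially $\Phi=\rho_m w(S)$, and at the end Φ ≥ w(Q). Hence the expected cost is at most $\rho_m w(S)$. ■

## 4 Randomized Algorithm for Bounded Integrality Gap

We first reduce the rank by one at a time.

**Theorem 3** *Let g ≥ 1 be rational. If G has rank at most k and is (g, 1)-roundable, then the sum problem has a randomized online algorithm with ratio*

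$$\frac{g}{g+1}\,(k+1).$$

*It runs in polynomial time if the rounding is efficient. For g = 1 the ratio is (k+1)/2, and k batches of queries suffice.*

PROOF: In Theorem 2 take m = k, $r_i=i$, $h_i=g$ and $\rho_i=g(i+1)/(g+1)$. Both sides of the second inequality in (3) equal gi/(g+1). ■

A hypergraph has *integrality gap at most g* if, for all nonnegative costs, its cheapest cover costs at most g times as much as its cheapest fractional cover.

**Lemma 3** *If every residual of G has integrality gap at most g, then G is (g, 1)-roundable. The rounding is efficient if covers within g times the fractional optimum can be found in polynomial time.*

PROOF: Let z(e) ≥ g on all hyperedges of a residual, so that z/g is a fractional cover. Then z dominates a convex combination of covers. Otherwise a separating hyperplane would give costs c ≥ 0 under which every cover costs more than c·z, contradicting the bound on the gap. Carr and Vempala [5] show that, given an algorithm as in the statement, such a combination can be listed in polynomial time.

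Sample a cover from this combination, and let $q_v\le z_v$ be the probability that it contains v. Add each missing vertex v with probability $(z_v-q_v)/(1-q_v)$. ■

A hypergraph is *balanced* if its incidence matrix has no square submatrix of odd order with exactly two ones in each row and column. Bipartite graphs, interval hypergraphs and the hyper-forests of [9] are balanced.

**Theorem 4** *On balanced hypergraphs of rank at most k with arbitrary costs, the sum problem has a polynomial-time randomized online algorithm with ratio (k+1)/2. In particular, ratio 1.5 is attained on all bipartite graphs.*

PROOF: The incidence matrix of a residual is a submatrix of that of G, so each residual is balanced. The fractional covers of a balanced hypergraph form a polyhedron with integral vertices [2, 10]. Linear programming therefore finds a cover whose cost equals the fractional optimum. Apply Lemma 3 and Theorem 3 with g = 1. ■

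For hyper-forests, the earlier bound was k/2 + 1 and required unit costs [9]. On an arbitrary k-partite hypergraph with k ≥ 2, Lovász's algorithm [14, 1] rounds within a factor of k/2. Theorem 3 then gives ratio k(k+1)/(k+2) < k in polynomial time.

## 5 Randomized Algorithm for Bounded Discrepancy

A rounding error of d vertices per hyperedge is serious when we want to hit each hyperedge once. It matters little when we want to hit each hyperedge many times. We therefore reduce the rank in larger steps.

**Theorem 5** *Let d ≥ 1 be an integer. If G has rank at most k and is (j + d, j)-roundable for every integer j ≥ 1, then the sum problem has a randomized online algorithm with ratio at most*

$$\frac k2+2\sqrt{kd}+\frac{3d}2.$$

*It runs in polynomial time if the roundings are efficient.*

PROOF: In Theorem 2 take

$$m=\left\lceil\sqrt{k/d}\,\right\rceil,\qquad r_i=di^2,\qquad h_i=2di,\qquad\rho_i=\frac{di(i+2)}2.$$

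Then $h_i=(r_i-r_{i-1})+d$, so the required roundings exist. For i = 1 we have $\rho_1\ge r_1$. For i ≥ 2,

$$(\rho_i-\rho_{i-1})r_i-h_i(r_i-\rho_{i-1})=\frac{d^2(2i+1)i^2}2-d^2i(i^2+1)=\frac{d^2i(i-2)}2\ge0.$$

Finally, $\rho_m=\frac d2\big((m+1)^2-1\big)$ and $m+1\le\sqrt{k/d}+2$, which gives the stated bound. ■

The *hereditary discrepancy* of G is the least d such that every W ⊆ V has a coloring χ: W → {−1, +1} with |χ(e ∩ W)| ≤ d for all e ∈ E.

**Theorem 6** *If G has rank at most k and hereditary discrepancy d ≥ 1, then for arbitrary costs the sum problem has a randomized online algorithm, not necessarily polynomial-time, with ratio at most $k/2+2\sqrt{kd}+3d/2$.*

PROOF: We show that G is (j + d, j)-roundable. We use the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [15], with random signs as in Doerr [8].

Suppose first that the entries of z are multiples of $2^{-t}$, with t ≥ 1. Let W be the set of vertices whose entries are odd multiples, and let χ be a coloring of W as in the definition. Add $2^{-t}\chi$ to z or subtract it, each with probability 1/2. The entries stay in [0,1], keep their expectations, and become multiples of $2^{-(t-1)}$. Each z(e) changes by at most $d2^{-t}$.

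After t such steps we have the indicator vector of a random set C with the required marginals. It satisfies |C ∩ e| ≥ z(e) − d ≥ j for each residual hyperedge e, where z is the original vector.

For general z, round the entries up to multiples of $2^{-t}$ and let t grow. The resulting distributions on j-covers have a limit point, and its marginals are z. Now apply Theorem 5. ■

By Theorem 1, the bound of (1/2 + o(1))k for d = o(k) is asymptotically optimal.

## 6 Randomized Algorithm for Joins

A join can have large discrepancy and still be easy to round. We describe joins implicitly.

A *scheme* on V specifies a set of roots and, for each vertex v, a possibly empty list of sets $U_1(v),\dots,U_{b}(v)\subseteq V$, where b depends on v. A *derivation from v* is a finite tree with root v that has one child from each set $U_i(v)$, with each child in turn the root of a derivation. We require that the scheme be acyclic and that no derivation repeat a vertex. The hyperedges are the vertex sets of the derivations from roots. The scheme has *ℓ leaves* if each of these derivations has at most ℓ leaves.

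For example, place k tables at the nodes of a rooted tree, with an arbitrary join condition between each table and its parent. The vertices are the tuples, and $U_i(v)$ is the set of tuples of the i-th child table that match v. A *chain join* is the case where the tree is a path rooted at one end, so that ℓ = 1.

More generally, the source-to-sink paths of any acyclic digraph form a scheme with one leaf. This covers bipartite graphs, complete k-partite hypergraphs, and the minterms of monotone read-once formulas.

**Lemma 4** *The hypergraph of a scheme with ℓ leaves is efficiently (j + ℓ − 1, j)-roundable for every integer j ≥ 1.*

PROOF: We adapt the rounding of distances used to prove the max-flow min-cut theorem. Put h = j + ℓ − 1, and let z satisfy z(e) ≥ h on a residual. Extend z by zero to the queried true vertices. Call a derivation *live* if it has no queried false vertex.

Let D(v) be the least z-weight of a live derivation from v, or ∞ if there is none. When D(v) is finite,

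$$D(v)=z_v+B(v),\qquad B(v)=\sum_i\ \min_{u\in U_i(v)}D(u),$$

so these values can be computed bottom-up. Choose θ uniformly from [0,1). If D(v) is finite, put v in C when

$$\lfloor D(v)+\theta\rfloor>\lfloor B(v)+\theta\rfloor.$$

Since $0\le z_v\le1$, the two floors differ by at most 1, and they differ with probability $z_v$. Put each remaining unqueried vertex v in C with probability $z_v$. Then C has the required marginals and contains no queried vertex.

Let τ be the derivation of an open hyperedge. We show in two steps that τ has at least j vertices in C.

*Some vertex v of τ has D(v) ≥ h.* Call a vertex *settled* if it has a derivation consisting of queried true vertices. An unqueried vertex is not settled, so τ has an unsettled vertex v whose proper ancestors are all settled. If u is one of these ancestors, then u is queried and true, and every set $U_i(u)$ contains a settled vertex.

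Hence any live derivation from v extends to a derivation from the root of τ by adding only queried true vertices. The extension is an open hyperedge, because v is unsettled. Its z-weight is therefore at least h, and all of this weight lies in the derivation from v. So D(v) ≥ h.

*Counting the vertices of C.* For u in τ, suppose that the subtree of τ at u has $\ell_u$ leaves and $n_u$ vertices in C. We claim that

$$n_u\ \ge\ \lfloor D(u)+\theta\rfloor-(\ell_u-1).$$

At a leaf B(u) = 0, and equality holds. Otherwise let $u_1,\dots,u_b$ be the children of u in τ. We have $\sum_iD(u_i)\ge B(u)$, and $\lfloor\alpha+\theta\rfloor+\lfloor\beta+\theta\rfloor\ge\lfloor\alpha+\beta+\theta\rfloor-1$ for all α and β. By induction,

$$\sum_i n_{u_i}\ \ge\ \sum_i\lfloor D(u_i)+\theta\rfloor-(\ell_u-b)\ \ge\ \lfloor B(u)+\theta\rfloor-(\ell_u-1).$$

The vertex u itself contributes $\lfloor D(u)+\theta\rfloor-\lfloor B(u)+\theta\rfloor$, which proves the claim.

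For the vertex v found above, the claim gives $n_v\ge h-(\ell-1)=j$. ■

**Theorem 7** *Let G have rank at most k and be given by a scheme with ℓ leaves, with arbitrary costs. The sum problem has a randomized online algorithm, running in time polynomial in the size of the scheme and the costs, with ratio at most*

$$\min\left\{\frac{\ell\,(k+1)}{\ell+1},\ \ \frac k2+2\sqrt{k\ell}+\frac{3\ell}2\right\}.$$

*For ℓ = 1, and so for every chain join, it attains ratio (k+1)/2 with at most k batches of queries.*

PROOF: By Lemma 4, Theorem 3 applies with g = ℓ and Theorem 5 applies with d = ℓ. It remains to solve (1) and (2) without listing the hyperedges.

For any nonnegative vector, a residual hyperedge of least weight can be found by dynamic programming. At each vertex we keep the lightest live derivation, and the lightest live derivation that contains an unqueried vertex. This separates the constraints z(e) ≥ ha, and also the constraints that define fractional covers.

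The ellipsoid method [11] can therefore minimize $\sum_vc_vp_v$ over fractional covers p, and an optimal vertex p separates (2). A second use of the ellipsoid method solves the program. ■

All hyperedges of a chain join of k tables have size k. By Theorems 1 and 7, the best randomized ratio under worst-case costs is exactly (k+1)/2 for each nonempty chain join.

## 7 Lower Bound for the Max Problem

The bound (k+1)/2 was proved in [9] for both objectives. For the max problem it is not tight, even on the instances just considered.

**Theorem 8** *For k ≥ 2, no randomized online algorithm for the non-preemptive max problem on chain joins of k tables has ratio below k/2 + 3/4, whatever its running time. For k = 2, the bound 7/4 holds on a matching with four edges.*

PROOF: See Appendix. ■

## 8 Open Problems

The main remaining question is whether the sum problem has ratio (k+1)/2, or at least (1/2 + o(1))k, on all k-partite hypergraphs. A family that refutes the second statement must have hereditary discrepancy Ω(k), and every scheme for it must have Ω(k) leaves. We also do not know whether the square-root terms in Theorems 6 and 7 are needed, or whether 7/4 is the optimal randomized ratio for the bipartite max problem.

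## References

[1] R. Aharoni, R. Holzman, and M. Krivelevich, "On a theorem of Lovász on covers in r-partite hypergraphs", Combinatorica 16 (1996) 149–174.

[2] C. Berge, "Balanced matrices", Mathematical Programming 2 (1972) 19–31.

[3] M. Blum and R. Impagliazzo, "Generic oracles and oracle classes", FOCS 1987.

[4] R. Carmo, T. Feder, Y. Kohayakawa, E. Laber, R. Motwani, L. O'Callaghan, R. Panigrahy, and D. Thomas, "Querying priced information in databases: the conjunctive case", ACM Transactions on Algorithms 3 (2007).

[5] R. Carr and S. Vempala, "Randomized metarounding", Random Structures and Algorithms 20 (2002) 343–352.

[6] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai, "Query strategies for priced information", J. Computer and System Sciences 64 (2002) 785–819.

[7] F. Cicalese and E. Laber, "On the competitive ratio of evaluating priced functions", J. ACM 58 (2011).

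[8] B. Doerr, "Non-independent randomized rounding", SODA 2003.

[9] T. Feder, R. Motwani, L. O'Callaghan, R. Panigrahy, and D. Thomas, "Online distributed predicate evaluation", manuscript, 2003.

[10] D. R. Fulkerson, A. J. Hoffman, and R. Oppenheim, "On balanced matrices", Mathematical Programming Study 1 (1974) 120–132.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] E. Laber, "A randomized competitive algorithm for evaluating priced AND/OR trees", Theoretical Computer Science 401 (2008).

[13] E. Laber, O. Parekh, and R. Ravi, "Randomized approximation algorithms for query optimization problems on two processors", ESA 2002, 649–661.

[14] L. Lovász, "On minimax theorems of combinatorics", Matematikai Lapok 26 (1975) 209–264.

[15] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices", European J. Combinatorics 7 (1986) 151–160.

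## Appendix

**Proof of Theorem 8.** For each ε > 0 we construct a chain join and a distribution on truth values with two properties. The offline time is always at most 1, and every deterministic algorithm has expected time at least k/2 + 3/4 − ε. Averaging over the coins of a randomized algorithm then proves the theorem. The *reference run* of a deterministic algorithm is its run when all vertices are false.

*Two processors.* Take four edges $\{u_i,v_i\}$, where $u_i\in V_1$ has cost 1/3 and $v_i\in V_2$ has cost 1. Choose i uniformly, make $u_i$ true, and make all other vertices false. The three false vertices of $V_1$ together with $v_i$ form a certificate of time 1. Every certificate contains $v_i$.

Number the edges in the order in which the reference run queries $V_1$, with unqueried vertices last. Let m be the number of queries to $V_1$ that this run has completed when it first starts a query to $V_2$. If it never starts one, it must query all of $V_1$, and we put m = 4. The actual run agrees with the reference run until the answer for $u_i$ arrives.

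If i ≤ m, the query to $v_i$ starts no earlier than that answer, so the time is at least 1 + i/3. If i > m, the actual run starts the same first query to $V_2$ as the reference run, at time at least m/3. For at most one such i this query is to $v_i$, and the time is at least 1 + m/3. For the others a second query to $V_2$ is needed, and the time is at least 2 + m/3.

For m = 0, 1, 2, 3, 4, the resulting lower bounds on the expected time are 7/4, 11/6, 11/6, 7/4 and 11/6.

*Adding a processor.* Let G be an instance with k − 1 parts, least cost c > 0, and lower bound L. Take N disjoint copies $G_1,\dots,G_N$ on the same k − 1 processors. Add a new part with vertices $x_1,\dots,x_N$ of cost 1/(N − 1), and add $x_a$ to every hyperedge of $G_a$. The result is again a chain join.

Choose a uniformly. Make $x_a$ true, give $G_a$ a random input from the distribution for G, and make everything else false. The other N − 1 new vertices, together with an optimal certificate for $G_a$, form a certificate of time at most 1.

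By time 1, the reference run starts queries in at most M = (k − 1)(1 + 1/c) copies. Call the other copies *untouched*. Let $t_a$ be the time at which the reference run receives the answer for $x_a$, or 1 if it has not received it by time 1. The new vertices share one processor, so $\sum_at_a\ge N/2$.

Suppose that the chosen copy $G_a$ is untouched. Before time $t_a$ the actual run agrees with the reference run and starts no query in $G_a$. From then on it must find a certificate for $G_a$, since $x_a$ is true. It therefore acts as an algorithm for G, and needs further expected time at least L. The overall expected time is at least

$$\frac1N\sum_{G_a\text{ untouched}}(t_a+L)\ \ge\ L+\frac12-\frac{M(1+L)}N.$$

Since M does not depend on N, the last term can be made arbitrarily small. Applying this step k − 2 times to the four-edge instance gives 7/4 + (k − 2)/2 − ε = k/2 + 3/4 − ε. ■
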